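\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Q}{\mathbb Q}
\newcommand{\states}[1]{\mathcal S(#1)}
\newcommand{\sand}{\widetilde}

\begin{document}

\title[A mixing proof of sharp R\'enyi continuity]{A Mixing Proof of Sharp Continuity for Petz and Sandwiched R\'enyi Conditional Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the sharp continuity bounds of Cheng and Liu [arXiv:2608.04947] for the optimized Petz and sandwiched R\'enyi conditional entropies of order $\alpha\in[\frac12,1)$. For finite-dimensional bipartite states at trace distance at most $\delta$, either entropy changes by no more than
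$\frac1{1-\alpha}\log[(1-\varepsilon)^\alpha+(D-1)^{1-\alpha}\varepsilon^\alpha]$,
where $D=d_{\A}\min\{d_{\A},d_{\B}\}$ and $\varepsilon=\min\{\delta,1-1/D\}$. For the Petz entropy the proof also covers $0<\alpha<\frac12$, a range which they left open.

We add one positive term to both sides of the Alicki--Fannes--Winter mixing identity, chosen so that the concavity step is exact on the extremal pair. The bound then follows from joint concavity and the monotonicity of one real function. No gradient of the entropy and no information about the optimizing state are needed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A continuity bound limits how much an entropy can change when the state is perturbed. For the von Neumann entropy such a bound is due to Fannes, and its optimal form to Audenaert \cite{Fan73,Aud07}. Alicki and Fannes \cite{AF04} and Winter \cite{Win16} treated the conditional entropy by mixing the two given states into a common third one. Their argument is short, but its constant is not optimal. Other methods gave the optimal constant for a classical conditioning system \cite{AS20,Wil20} and for states with equal marginals on the conditioning system \cite{BLT25,ABD25}. Berta, Costa Rico, Kossmann, Lami, and Zeiss \cite{BCK26} settled the general case by linearizing the entropy at a mixture of one state with its \emph{canonical complement}.

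For R\'enyi orders below one, Jabbour and Datta \cite{JD22} found the optimal bound under classical conditioning. Marwah and Dupuis \cite{MD22} adapted the mixing argument to the sandwiched entropy with the help of McCarthy's inequality. Further bounds in trace distance appear in \cite{BG23,BCGM23}, and bounds in fidelity in \cite{TT26}. Cheng and Liu \cite{CL26} obtained the sharp fully quantum bound in trace distance for both the optimized Petz and the optimized sandwiched entropy, with $\alpha\in[\frac12,1)$. Their proof, the only one we know of, also proceeds by linearization. Its Petz part requires a transport inequality for inverse Fr\'echet derivatives of matrix powers. Its sandwiched part requires the fixed-point equation of the optimizer and Danskin's theorem.

We show that a small modification of the mixing argument gives both sharp bounds at once. Let $\A$ and $\B$ have finite dimensions $d_{\A}\geq2$ and $d_{\B}$, and put $r=\min\{d_{\A},d_{\B}\}$ and $D=d_{\A}r$. For states at trace distance at most $\delta\leq1-1/D$, we prove that the conditional entropies differ by at most
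\begin{equation}\label{eq:intro-bound}
 \frac1{1-\alpha}\log\bigl[(1-\delta)^\alpha+(D-1)^{1-\alpha}\delta^\alpha\bigr].
\end{equation}
For larger $\delta$ the bound is $\log D$. Here $\alpha\in[\frac12,1)$ in the sandwiched case and $\alpha\in(0,1)$ in the Petz case. The latter range answers, for the Petz entropy, the question in \cite[Section~7.3]{CL26}. The extremal pair is the one in \cite{BCK26,CL26}: a maximally entangled state and an isotropic state.

The mixing argument starts from states $\omega_\pm$ with $\rho+\delta\omega_-=\sigma+\delta\omega_+$ and applies concavity to the left side. This step is wasteful, because $\rho\neq\omega_-$ for the extremal pair. We multiply the identity by $1-\delta$ and add $\delta^2\widehat\omega_-$ to both sides, where $\widehat\omega_-$ is the canonical complement of $\omega_-$:
\begin{equation}\label{eq:intro-identity}
 (1-\delta)\rho+\delta\underbrace{\bigl[(1-\delta)\omega_-+\delta\widehat\omega_-\bigr]}_{\tau}
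 =(1-\delta)\sigma+\delta\underbrace{\bigl[(1-\delta)\omega_++\delta\widehat\omega_-\bigr]}_{\xi}.
\end{equation}
Now $\tau=\rho$ for the extremal pair, and concavity loses nothing. Two estimates finish the proof. First, the entropy of $\tau$ is never smaller than that of the isotropic state. Second, the entropy of $(1-\delta)\sigma+\delta\xi$ has an upper bound, valid for every state $\xi$, which follows from a refinement of McCarthy's inequality.

The complement is taken from \cite{BCK26}, and the general plan of using concavity on one side and a mixing bound on the other is that of \cite{Win16,MD22}. What we add is the identity \eqref{eq:intro-identity}, in which the complement is formed from $\omega_-$ rather than from $\sigma$, and a mixing bound that is exact on the extremal pair.

Section~\ref{sec:results} contains the statements and the standard facts we use. Section~\ref{sec:saturation} proves the first estimate and deduces optimality. Section~\ref{sec:proof} states the second estimate and proves both theorems. Classical conditioning is the subject of Section~\ref{sec:classical}, and Section~\ref{sec:discussion} discusses the scope of the method. The second estimate is proved in Appendix~\ref{sec:appendix}.

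\section{Main results and elementary ingredients}\label{sec:results}

We work in finite dimensions and use natural logarithms. The set of states on $\B$ is $\states{\B}$, and $T(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$. With $r:=\min\{d_{\A},d_{\B}\}$ and $D:=d_{\A}r$, define for $\delta\in[0,1]$
\begin{equation}\label{eq:Gamma}
 \Gamma_{\alpha,D}(\delta):=\frac1{1-\alpha}
 \log\bigl[(1-\varepsilon)^\alpha+(D-1)^{1-\alpha}\varepsilon^\alpha\bigr],
 \qquad \varepsilon:=\min\{\delta,1-D^{-1}\}.
\end{equation}
This equals $\log D$ when $\delta\geq1-D^{-1}$.

The trace functionals of the Petz \cite{Pet86} and sandwiched \cite{MDS13,WWY14} divergences are
\[
 Q_\alpha(X\|Y):=\Tr\bigl[X^\alpha Y^{1-\alpha}\bigr],
 \qquad
 \sand Q_\alpha(X\|Y):=\Tr\Bigl[\bigl(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha\Bigr].
\]
For $0<\alpha<1$ all exponents are positive, so both are defined for all $X,Y\geq0$. The optimized Petz conditional entropy is
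\begin{equation}\label{eq:H}
 H_\alpha^\uparrow(\A|\B)_\rho:=\frac1{1-\alpha}\log
 \max_{\beta_{\B}\in\states{\B}}Q_\alpha(\rho_{\A\B}\|\I_{\A}\otimes\beta_{\B}),
\end{equation}
and the same formula with $\sand Q_\alpha$ defines $\sand H_\alpha^\uparrow(\A|\B)_\rho$.

\begin{theorem}[Petz entropy]\label{thm:petz}
For $\alpha\in(0,1)$, $\delta\in[0,1]$, and all states $\rho_{\A\B},\sigma_{\A\B}$ with $T(\rho,\sigma)\leq\delta$,
\[
 \boxed{\;\bigl|H_\alpha^\uparrow(\A|\B)_\rho-H_\alpha^\uparrow(\A|\B)_\sigma\bigr|
 \leq\Gamma_{\alpha,D}(\delta).\;}
\]
For each $\delta$, some such pair attains equality.
\end{theorem}

\begin{theorem}[Sandwiched entropy]\label{thm:sand}
For $\alpha\in[\frac12,1)$, $\delta\in[0,1]$, and all states $\rho_{\A\B},\sigma_{\A\B}$ with $T(\rho,\sigma)\leq\delta$,
\[
 \boxed{\;\bigl|\sand H_\alpha^\uparrow(\A|\B)_\rho-\sand H_\alpha^\uparrow(\A|\B)_\sigma\bigr|
 \leq\Gamma_{\alpha,D}(\delta).\;}
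\]
For each $\delta$, some such pair attains equality.
\end{theorem}

For $\alpha\in[\frac12,1)$ these are Theorems~2.1 and~2.2 of \cite{CL26}.

\subsection{Elementary ingredients}

From now on $\Q$ stands for either $Q_\alpha$ with $\alpha\in(0,1)$ or $\sand Q_\alpha$ with $\alpha\in[\frac12,1)$. We use three standard properties, valid for all positive semidefinite arguments.
\begin{itemize}
\item[(Q1)] $\Q(X\|X)=\Tr X$, and $\Q(sX\|tY)=s^\alpha t^{1-\alpha}\Q(X\|Y)$ for $s,t\geq0$.
\item[(Q2)] $\Q(X\|Y)\leq(\Tr X)^\alpha(\Tr Y)^{1-\alpha}$.
\item[(Q3)] $\Q(X_1+X_2\|Y_1+Y_2)\geq\Q(X_1\|Y_1)+\Q(X_2\|Y_2)$.
\end{itemize}
The first is immediate. The second is H\"older's inequality for Schatten norms, or equivalently the nonnegativity of the divergence between states. Given (Q1), the third is the joint concavity of $\Q$, proved by Lieb \cite{Lie73} for $Q_\alpha$ and by Frank and Lieb \cite{FL13} for $\sand Q_\alpha$. We also use the L\"owner--Heinz theorem \cite[Chapter~V]{Bha97}: $x^s$ is operator monotone on $[0,\infty)$ for $0\leq s\leq1$, and operator decreasing on $(0,\infty)$ for $-1\leq s\leq0$.

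If $d_{\A}=1$, then $\Gamma_{\alpha,D}=0$ and both entropies vanish by (Q1) and (Q2). We therefore assume $d_{\A}\geq2$, so that $D\geq2$. It is convenient to work with
\begin{equation}\label{eq:F}
 F(\rho):=\max_{\beta_{\B}\in\states{\B}}\Q(\rho_{\A\B}\|r\I_{\A}\otimes\beta_{\B}).
\end{equation}
Every second argument in \eqref{eq:F} has trace $D$. The conditional entropy associated with $\Q$ is $\frac1{1-\alpha}\log F(\rho)-\log r$, so both theorems are statements about the ratio $F(\rho)/F(\sigma)$.

\begin{lemma}[Canonical complement \cite{TH00,BCK26}]\label{lem:complement}
For every state $\omega_{\A\B}$ there is a state $\widehat\omega_{\A\B}$ such that
\begin{equation}\label{eq:complement}
 r\I_{\A}\otimes\omega_{\B}=\omega+(D-1)\widehat\omega.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:complement} determines an operator $\widehat\omega$ of trace one, so we need only $\omega\leq r\I_{\A}\otimes\omega_{\B}$. By linearity we may take $\omega=|\psi\rangle\langle\psi|$. Write its Schmidt decomposition as $\psi=\sum_{j=1}^rv_j$ with $v_j=\sqrt{\lambda_j}\,e_j\otimes e_j'$. By Cauchy--Schwarz,
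$|\psi\rangle\langle\psi|\leq r\sum_j|v_j\rangle\langle v_j|\leq r\I_{\A}\otimes\omega_{\B}$.
\end{proof}

\begin{lemma}[Concavity and range]\label{lem:range}
On the set of states, $F$ is concave and $1\leq F\leq D^{1-\alpha}$.
\end{lemma}

\begin{proof}
Maximizing a jointly concave function over one variable in a convex set leaves a concave function of the other. The upper bound is (Q2). By \eqref{eq:complement} and (Q3),
$F(\omega)\geq\Q(\omega\|\omega+(D-1)\widehat\omega)\geq\Q(\omega\|\omega)=1$.
\end{proof}

\section{Saturation of the continuity bound}\label{sec:saturation}

For $0\leq\delta\leq1-D^{-1}$ we use the weights $a,b$ of \cite{CL26} and a name for the target ratio:
\begin{equation}\label{eq:weights}
 a:=(1-\delta)^\alpha,\qquad
 b:=\Bigl(\frac\delta{D-1}\Bigr)^{\alpha},\qquad
 f:=a+(D-1)b=e^{(1-\alpha)\Gamma_{\alpha,D}(\delta)}.
\end{equation}
In this range $\frac\delta{D-1}\leq1-\delta$, and hence $b\leq a$.

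\subsection{Mixing a state with its complement}

\begin{lemma}\label{lem:lower}
For $0\leq\delta\leq1-D^{-1}$ and every state $\omega_{\A\B}$, we have
$F\bigl((1-\delta)\omega+\delta\widehat\omega\bigr)\geq f$.
\end{lemma}

\begin{proof}
Choose $\beta_{\B}=\omega_{\B}$ in \eqref{eq:F}. Then \eqref{eq:complement}, (Q3), and (Q1) give
\begin{align*}
 F\bigl((1-\delta)\omega+\delta\widehat\omega\bigr)
 &\geq\Q\bigl((1-\delta)\omega\,\|\,\omega\bigr)
 +\Q\bigl(\delta\widehat\omega\,\|\,(D-1)\widehat\omega\bigr)\\
 &=(1-\delta)^\alpha+(D-1)^{1-\alpha}\delta^\alpha=f.\qedhere
\end{align*}
\end{proof}

In Matsumoto's terminology \cite{Mat13}, this argument is a reverse test with two outcomes.

\subsection{The isotropic equality pair}\label{sec:isotropic}

Let $\Phi=|\phi\rangle\langle\phi|$ be maximally entangled with Schmidt rank $r$, so that $r\Phi_{\B}$ is a projection. Every $\eta=r\I_{\A}\otimes\beta_{\B}$ in \eqref{eq:F} then satisfies $\langle\phi|\eta|\phi\rangle\leq1$. We have
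\[
 Q_\alpha(\Phi\|\eta)=\langle\phi|\eta^{1-\alpha}|\phi\rangle,
 \qquad
 \sand Q_\alpha(\Phi\|\eta)=\langle\phi|\eta^{\frac{1-\alpha}\alpha}|\phi\rangle^\alpha.
\]
In the respective ranges of $\alpha$ the exponent of $\eta$ lies in $(0,1]$, so Jensen's inequality bounds both expressions by one. Thus $F(\Phi)=1$.

The isotropic state $\rho_\delta:=(1-\delta)\Phi+\delta\widehat\Phi$ satisfies $T(\rho_\delta,\Phi)\leq\delta$, and $F(\rho_\delta)\geq f$ by Lemma~\ref{lem:lower}. The entropies of $\rho_\delta$ and $\Phi$ therefore differ by at least $\Gamma_{\alpha,D}(\delta)$. For $\delta>1-D^{-1}$ the same holds for the pair $(\rho_{1-1/D},\Phi)$. So the equality statements in both theorems follow from the upper bounds.

\section{Proof of the Petz and sandwiched sharp continuity bounds}\label{sec:proof}

The following estimate limits the effect of mixing in an arbitrary state. It does not involve the bipartite structure.

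\begin{proposition}[Mixing bound]\label{prop:mixing}
Let $D>1$ and $0<\delta\leq1-D^{-1}$, with $a,b$ as in \eqref{eq:weights}. For all states $\sigma,\xi$ and every $\eta\geq0$ with $\Tr\eta=D$,
\begin{equation}\label{eq:mixing}
 \Q\bigl((1-\delta)\sigma+\delta\xi\,\|\,\eta\bigr)\leq(a-b)\,\Q(\sigma\|\eta)+Db.
\end{equation}
\end{proposition}

\noindent Its proof is in Appendix~\ref{sec:mixing-proof}.

\begin{proof}[Proof of Theorems~\ref{thm:petz} and~\ref{thm:sand}]
There is nothing to prove for $\delta=0$, and for $\delta>1-D^{-1}$ the bound $\log D$ follows from Lemma~\ref{lem:range}. Let $0<\delta\leq1-D^{-1}$. By symmetry it suffices to show that $F(\rho)\leq fF(\sigma)$.

The positive and negative parts of $\rho-\sigma$ both have trace $T(\rho,\sigma)\leq\delta$. Hence
\begin{equation}\label{eq:jordan}
 \omega_\pm:=\delta^{-1}\bigl[(\rho-\sigma)_\pm+(\delta-T(\rho,\sigma))\,\sigma\bigr]
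\end{equation}
are states with $\rho+\delta\omega_-=\sigma+\delta\omega_+$. Consequently, the states
\[
 \tau:=(1-\delta)\omega_-+\delta\widehat\omega_-,
 \qquad
 \xi:=(1-\delta)\omega_++\delta\widehat\omega_-
\]
satisfy $(1-\delta)\rho+\delta\tau=(1-\delta)\sigma+\delta\xi$. Apply, in turn, Lemma~\ref{lem:lower}, the concavity of $F$, and Proposition~\ref{prop:mixing} maximized over $\eta=r\I_{\A}\otimes\beta_{\B}$:
\begin{align*}
 (1-\delta)F(\rho)+\delta f
 &\leq(1-\delta)F(\rho)+\delta F(\tau)\\
 &\leq F\bigl((1-\delta)\sigma+\delta\xi\bigr)\\
 &\leq(a-b)F(\sigma)+Db
 =f+(a-b)\bigl(F(\sigma)-1\bigr).
\end{align*}
After rearranging,
\begin{equation}\label{eq:affine}
 F(\rho)\leq f+\frac{a-b}{1-\delta}\bigl(F(\sigma)-1\bigr).
\end{equation}
Since $\frac\delta{D-1}\leq1-\delta$ and $\alpha<1$,
\[
 f=(1-\delta)^\alpha+\delta\Bigl(\frac\delta{D-1}\Bigr)^{\alpha-1}
 \geq(1-\delta)^\alpha+\delta(1-\delta)^{\alpha-1}
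 =\frac a{1-\delta}\geq\frac{a-b}{1-\delta}.
\]
As $F(\sigma)\geq1$, inequality \eqref{eq:affine} gives $F(\rho)\leq f+f\,(F(\sigma)-1)=fF(\sigma)$. The pairs of Section~\ref{sec:isotropic} attain equality.
\end{proof}

\section{Classical conditioning: the Jabbour--Datta bound}\label{sec:classical}

When the conditioning system is classical, the same proof gives the smaller constant of \cite{JD22}.

\begin{corollary}[Jabbour--Datta]
Let $\alpha\in(0,1)$, and let $\rho_{\A\Y},\sigma_{\A\Y}$ be states that are block diagonal in a common orthonormal basis of $\Y$, with $T(\rho,\sigma)\leq\delta\leq1$. Then
\[
 \bigl|H_\alpha^\uparrow(\A|\Y)_\rho-H_\alpha^\uparrow(\A|\Y)_\sigma\bigr|
 \leq\Gamma_{\alpha,d_{\A}}(\delta),
\]
and some such pair attains equality.
\end{corollary}

\begin{proof}
A state $\omega=\sum_y\omega^y_{\A}\otimes|y\rangle\langle y|$ satisfies $\omega\leq\I_{\A}\otimes\omega_{\Y}$, because $\omega^y_{\A}\leq\Tr[\omega^y_{\A}]\I_{\A}$. Thus Lemma~\ref{lem:complement} holds for it with $r=1$ and $D=d_{\A}$. Section~\ref{sec:proof} relies on that lemma only for $\rho$, $\sigma$, and $\omega_-$, and the last is block diagonal by \eqref{eq:jordan}. The proof therefore runs with these values of $r$ and $D$. For equality, take $\phi=|0\rangle_{\A}|y\rangle_{\Y}$ in Section~\ref{sec:isotropic}.
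\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

\subsection{Relation to the linearization proofs}

Both \cite{BCK26} and \cite{CL26} build a comparison point from $\sigma$ and estimate the gradient of a concave functional there. Our proof rests on concavity as well, but it compares only values of $F$. The gradient estimates, the Sibson formula, and the analysis of the sandwiched optimizer all become unnecessary.

The Petz gradient estimates in \cite{CL26} need $x^{1/\alpha}$ to be operator convex, which forces $\alpha\geq\frac12$. Here that power is estimated only under a trace, and the restriction disappears. On the other hand, a complement built from $\sigma$ allows \cite{BCK26} to replace $r$, at order one, by the larger Schmidt number of the two states. Our argument does not give this refinement, since it takes the complement of $\omega_-$.

\subsection{Other conditional R\'enyi entropies}

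Both theorems belong to one family. For $0<\alpha<1$ and $\max\{\alpha,1-\alpha\}\leq z\leq1$, consider the functional \cite{AD15}
\[
 Q_{\alpha,z}(X\|Y):=\Tr\Bigl[\bigl(Y^{\frac{1-\alpha}{2z}}X^{\frac\alpha z}Y^{\frac{1-\alpha}{2z}}\bigr)^z\Bigr].
\]
It satisfies (Q1) and (Q2), and it is jointly concave in this range \cite{Hia13,AD15}. Section~\ref{sec:isotropic} applies because $Q_{\alpha,z}(\Phi\|\eta)=\langle\phi|\eta^{(1-\alpha)/z}|\phi\rangle^z$ and $(1-\alpha)/z\leq1$. The mixing bound is checked at the end of Appendix~\ref{sec:mixing-proof}. For these parameters, $\Gamma_{\alpha,D}$ is therefore also the sharp modulus of the entropy obtained by putting $Q_{\alpha,z}$ in \eqref{eq:H}.

The optimization over $\beta_{\B}$ is essential to our argument. It is what bounds $\Q(\sigma\|\eta)$ by $F(\sigma)$ when $\eta$ has been chosen for a different state. We make no claim about the non-optimized entropies or about orders above one.

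\appendix

\section{Technical lemmas}\label{sec:appendix}

\subsection{A monotone trace increment}

The next lemma is proved by a standard differentiation, and we claim no novelty for it. Comparing $t\downarrow0$ with $t=1$ in it gives McCarthy's inequalities \cite{McC67}.

\begin{lemma}\label{lem:increment}
Let $X,E\geq0$. The function
\[
 g(t):=\Tr\bigl[(tX+E)^p\bigr]-t^p\Tr\bigl[X^p\bigr],\qquad t>0,
\]
is nonincreasing if $0<p\leq1$ and nondecreasing if $p\geq1$.
\end{lemma}

\begin{proof}
By continuity we may assume $X>0$. Then
\[
 g'(t)=p\Tr\Bigl[X\bigl((tX+E)^{p-1}-(tX)^{p-1}\bigr)\Bigr].
\]
By L\"owner--Heinz, the difference of powers is negative semidefinite for $0<p\leq1$ and positive semidefinite for $1\leq p\leq2$.

For $p>2$, which is needed only when $\alpha<\frac12$, evaluate the trace in an eigenbasis of $X$. If $v$ is a unit eigenvector with eigenvalue $\lambda$, Jensen's inequality gives
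\[
 \langle v|(tX+E)^{p-1}|v\rangle\geq\langle v|(tX+E)|v\rangle^{p-1}\geq(t\lambda)^{p-1},
\]
so every term of the trace is nonnegative.
\end{proof}

\subsection{The mixing bound}\label{sec:mixing-proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixing}]
Put $\nu:=(1-\delta)\sigma+\delta\xi$. It suffices to find $\zeta\geq0$ such that
\begin{align}
 \Q(\nu\|\eta)-a\,\Q(\sigma\|\eta)&\leq\Q(\zeta\|\eta)-b\,\Q(\sigma\|\eta),\label{eq:zeta-Q}\\
 \Tr\zeta&\leq\frac\delta{D-1}+\delta=\frac{D\delta}{D-1}.\label{eq:zeta-trace}
\end{align}
Indeed, (Q2) and \eqref{eq:zeta-trace} give $\Q(\zeta\|\eta)\leq\bigl(\frac{D\delta}{D-1}\bigr)^\alpha D^{1-\alpha}=Db$, and then \eqref{eq:zeta-Q} gives \eqref{eq:mixing}. In both cases we obtain $\zeta$ from $\nu$ by lowering the weight of $\sigma$.

\smallskip
\emph{Petz case.} Since $\nu\geq(1-\delta)\sigma$, L\"owner--Heinz gives $\nu^\alpha=a\sigma^\alpha+E$ with $E\geq0$. Set
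\[
 \zeta:=(b\sigma^\alpha+E)^{1/\alpha}.
\]
Both sides of \eqref{eq:zeta-Q} equal $\Tr[E\eta^{1-\alpha}]$. Lemma~\ref{lem:increment} with $p=1/\alpha$ and $X=\sigma^\alpha$ gives $g(b)\leq g(a)$, that is,
\[
 \Tr\zeta-\frac\delta{D-1}\leq\Tr\nu-(1-\delta)=\delta.
\]
This is \eqref{eq:zeta-trace}.

\smallskip
\emph{Sandwiched case.} Set
\[
 \zeta:=\frac\delta{D-1}\,\sigma+\delta\xi,
\]
so that \eqref{eq:zeta-trace} is an equality. Let $S:=\eta^{\frac{1-\alpha}{2\alpha}}$. Lemma~\ref{lem:increment} with $p=\alpha$, $X=S\sigma S$, and $E=\delta S\xi S$ gives $g(1-\delta)\leq g\bigl(\frac\delta{D-1}\bigr)$. This is \eqref{eq:zeta-Q}.
\end{proof}

For the functional $Q_{\alpha,z}$ of Section~\ref{sec:discussion}, the two steps are combined. As $\alpha\leq z$, we can write $\nu^{\alpha/z}=a^{1/z}X+E$ with $X=\sigma^{\alpha/z}$ and $E\geq0$. Set $\zeta:=(b^{1/z}X+E)^{z/\alpha}$ and $S:=\eta^{\frac{1-\alpha}{2z}}$, and compare $t=b^{1/z}$ with $t=a^{1/z}$ in Lemma~\ref{lem:increment}. The pair $(X,E)$ with $p=z/\alpha\geq1$ gives \eqref{eq:zeta-trace}, and the pair $(SXS,SES)$ with $p=z\leq1$ gives \eqref{eq:zeta-Q}.

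\end{document}
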